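# Gaussian Toeplitz Sensing Matrices in Arbitrary Bases: A Universal Error Bound and a Two-Sided Recovery Criterion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A matrix with independent Gaussian entries senses a signal class equally well in every orthonormal basis, and its performance is governed by the Gaussian width of the class. Toeplitz matrices, which arise when consecutive outputs of a linear system are recorded, are not universal in this sense. We develop a width theory for Toeplitz matrices generated by white Gaussian noise. First, for every bounded signal class they obey the same width bound as fully independent matrices, provided that error is measured by the $L^1$ norm of the frequency response. The bound has no coherence or logarithmic factor, and it fails in $L^p$ for every $p>1$. Second, we identify a filtered Gaussian width that governs recovery by an arbitrary convex program. A bound on this width suffices for exact recovery. Up to a polylogarithmic factor, and a factor of three in the record length, the same bound is necessary for recovery with polynomially bounded noise amplification.

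***Index Terms***— Compressed sensing, convex recovery, Gaussian width, system identification, Toeplitz matrices, universality

## 1. INTRODUCTION

### 1.1. Background

The Gaussian width of a set $T\subset\mathbb R^n$ is $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. Throughout, $C$ and $c$ denote positive absolute constants whose values may change. Let $T$ be bounded and contain $0$, and let $A\in\mathbb R^{k\times n}$ have independent and identically distributed (IID) $\mathcal N(0,1/k)$ entries. Then, with probability at least $0.99$,

$$\|x\|_2\le C\|Ax\|_2+C\,\frac{w(T)}{\sqrt k}\qquad\text{for all }x\in T; \tag{1}$$

see [2, 3]. Applied to the differences of signals in a class, (1) bounds the error of every estimate that lies in the class and fits the observations.

Width also governs exact recovery. Suppose that a convex function is minimized subject to $\|Az-y\|_2\le\epsilon$, where $\epsilon$ bounds the noise. Let $K$ be the closed cone generated by its descent directions at the true signal. We call $A$ *$\kappa$-stable on $K$* if $\|x\|_2\le\kappa\|Ax\|_2$ for all $x\in K$. The recovery error is then at most $2\kappa\epsilon$. For IID matrices, recovery changes from failure to success when $k$ passes the squared width of $\{x\in K:\|x\|_2\le1\}$ [4, 5]. Neither this criterion nor (1) depends on the choice of basis.

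Probing a system having impulse response $x$ with a sequence $a$, and recording $k$ consecutive outputs, gives instead the Toeplitz matrix

$$A=k^{-1/2}\,(a_{n+i-j})_{1\le i\le k,\ 1\le j\le n}. \tag{2}$$

For random probes, Bajwa, Haupt, Raz, Wright and Nowak [1] proved the restricted isometry property (RIP) of order $3m$ when $k\ge Cm^3\ln(n/m)$. After improvements in [6, 7], Krahmer, Mendelson and Rauhut [8] reduced this to $Cm\ln^2m\ln^2n$. These results concern sparsity in the standard basis. The authors of [1] suspected that Toeplitz matrices are not universal, and proposed modified matrices for piecewise constant and Haar-sparse signals.

Other bases have since been treated in two ways. One can randomize the sampling times [9] or the column signs [10], but neither is possible when consecutive outputs of an unknown system are recorded. Alternatively, one can pay for the peaks in the spectra of the signals [11, 12], as the general chaos bound of [8] also does. We know of no earlier bound for (2) that depends on a general class only through its width, and of no nearly matching necessary condition for general cones.

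### 1.2. Main Results

We take the $a_i$ to be independent standard Gaussians, and write $\hat x(\omega)=\sum_t x_te^{-2\pi i\omega t}$ for the frequency response. Our first result is that, for every bounded $T$ containing $0$, with probability at least $0.99$,

$$\int_0^1|\hat x(\omega)|\,d\omega\le C\|Ax\|_2+C\,\frac{w(T)}{\sqrt k}\qquad\text{for all }x\in T. \tag{3}$$

The left side of (1) is the $L^2$ norm of $\hat x$. Thus the Toeplitz structure changes only the norm in which the frequency response is identified. We also show that $L^1$ cannot be replaced by any $L^p$ with $p>1$, whatever probe is used.

Our second result concerns exact recovery. Divide the frequency axis into $k$ equal bands, and let $\|x\|_\Sigma$ be the sum of the Euclidean norms of the band components of $x$. Then $\|x\|_\Sigma\le\sqrt k\|x\|_2$, with equality when all bands carry the same energy. For a cone $K$, define

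$$w_k(K)=w\big(\{x\in K:\|x\|_\Sigma\le\sqrt k\}\big).$$

We allow $r$ independent experiments, so that $r=1$ corresponds to (2). The criterion is that there be a filter $h$ of length at most $2k$, with nonvanishing frequency response, such that

$$rk\ge C\,w_k(h*K)^2. \tag{4}$$

If (4) holds, then $r$ records of length $3k$ give exact recovery with probability at least $0.99$. Conversely, suppose that $K$ is closed and convex, and that $r$ records of length $k$ are $\kappa$-stable on $K$ with probability at least $1/2$. Then (4) holds up to a factor polylogarithmic in the dimensions and $\kappa$.

The norm $\|\cdot\|_\Sigma$ in (4) describes how a Toeplitz matrix can be worse than an IID one: it has to spread its observations evenly over frequency. The filter describes how it can be better: filtering commutes with the measurement process.

### 1.3. Organization

Section 2 proves (3) and both directions of (4). Section 3 treats related matrices, system identification in an arbitrary basis, the sharpness of the $L^1$ norm, and piecewise constant signals. Section 4 concludes.

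## 2. PROOF OF MAIN RESULTS

### 2.1. Notation

We work in $\mathbb R^N$ with cyclic convolution and the cyclic shift $\mathsf Z$. For independent standard Gaussian vectors $g_1,\dots,g_r$, put

$$A_{r,k}\,x=(rk)^{-1/2}\big(\langle g_i,\mathsf Z^lx\rangle\big)_{1\le i\le r,\ 0\le l<k}.$$

If $N\ge n+k-1$ and signals in $\mathbb R^n$ are padded with zeros, then $A_{1,k}$ has the law of (2), up to the order of the rows. A *filter of length $k$* is a real vector $\lambda$ supported on $\{0,\dots,k-1\}$. It satisfies

$$\sum_l\lambda_l\langle g_i,\mathsf Z^lx\rangle=\langle g_i,\lambda*x\rangle. \tag{5}$$

Frequencies are the multiples of $1/N$ in $(-1/2,1/2]$. For $1\le b\le k$, the band $I_b$ consists of those with $(b-1)/2k\le|\omega|<b/2k$, and $1/2$ is assigned to $I_k$. Let $P_b$ be the orthogonal projection onto the signals with spectrum in $I_b$, with $P_b=0$ for other values of $b$. Then

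$$\|x\|_\Sigma=\sum_b\|P_bx\|_2 .$$

If $f(-\omega)=\overline{f(\omega)}$, we write $fx$ for the real vector whose transform is $f\hat x$.

We use the Fejér kernel $F_q(\omega)=\big(\sin(\pi q\omega)/(q\sin\pi\omega)\big)^2$. It is a trigonometric polynomial of degree $q-1$, and its sum over $p\ge q$ equally spaced points is $p/q$. It is at least $0.8$ for $|\omega|\le1/4q$, and at most $\min\{1,(2q\omega)^{-2}\}$ for $|\omega|\le1/2$. Put $\omega_b=(2b-1)/4k$ and

$$\phi_b(\omega)=F_{\lceil k/2\rceil}(\omega-\omega_b)+F_{\lceil k/2\rceil}(\omega+\omega_b).$$

These facts give

$$0\le\phi_b\le2,\qquad\sum_b\phi_b\le4,\qquad\phi_b\ge0.8\text{ on }I_b,\qquad\phi_b\le\frac{32}{j^2}\text{ on }I_{b+j}\ \ (j\ne0). \tag{6}$$

Symmetrization, the contraction principle, Gaussian concentration and the Sudakov–Fernique inequality are used in their standard forms [13]. The last of these gives $w(MT)\le\|M\|\,w(T)$ for every linear map $M$.

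### 2.2. The Universal Bound and Sufficiency

We first treat sums with independent terms, following the usual proof of (1) in [3].

**Lemma 1.** *Let $M_1,M_2,\dots$ be finitely many linear maps with mutually orthogonal ranges, such that $\sum_j\|M_jx\|_2^2\le\beta^2\|x\|_2^2$. Let $T$ contain $0$ and lie in the Euclidean ball of radius $R$. Then*

$$\sup_{x\in T}\Big|\sum_j\Big(|\langle g,M_jx\rangle|-\sqrt{2/\pi}\,\|M_jx\|_2\Big)\Big|$$

*has expectation at most $8\beta w(T)$ and is a $\beta R$-Lipschitz function of $g$.*

*Proof.* The summands are independent centered processes. By symmetrization and contraction, the expectation is at most $4\,\mathbb E\sup_T|\sum_j\varepsilon_j\langle g,M_jx\rangle|$, where the $\varepsilon_j$ are independent signs. By orthogonality of the ranges, the signs can be absorbed into $g$. Since $\|\sum_jM_j\|\le\beta$ and $0\in T$, the result is at most $8\beta w(T)$. The Lipschitz bound follows from orthogonality and the Cauchy–Schwarz inequality. ∎

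**Theorem 1.** *Let $k\le N$, and let $T\subset\mathbb R^N$ contain $0$ and lie in the Euclidean ball of radius $R$. For every $t>0$, with probability at least $1-e^{-t^2/2}$,*

$$\frac{\|x\|_\Sigma}{\sqrt k}\le C\|A_{r,k}x\|_2+C\,\frac{w(T)+tR}{\sqrt{rk}}\qquad\text{for all }x\in T. \tag{7}$$

*Proof.* For every choice of signs, $\sum_b\pm\phi_b$ is bounded by $4$. Up to a fixed delay, it is therefore the transform of a filter of length $k$ and Euclidean norm at most $4$. We absorb the delay into the $g_i$. By (5) and the Cauchy–Schwarz inequality,

$$\sum_{i,b}|\langle g_i,\phi_bx\rangle|\le4r\sqrt k\,\|A_{r,k}x\|_2 .$$

Put $Q_b=\sum_{|j|\le160}P_{b+j}$. The left side is at least

$$\sum_{i,b}|\langle g_i,\phi_bQ_bx\rangle|-\sum_{|j|>160}\ \sum_{i,b}|\langle g_i,\phi_bP_{b+j}x\rangle|. \tag{8}$$

Since $\sum_{|j|>160}32/j^2\le0.4$, (6) shows that the expectation of (8) is at least $0.4\sqrt{2/\pi}\;r\|x\|_\Sigma$.

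To control the fluctuations, regard $(g_1,\dots,g_r)$ as one Gaussian vector, and color $b$ by its residue modulo $321$. Within one color the $Q_b$ have orthogonal ranges. Lemma 1 therefore applies to each color class of the first sum, with $\beta=2\sqrt r$. For each fixed $j$, it applies to the inner sum of the second term, with $\beta=32\sqrt r/j^2$.

These values of $\beta$ add up to at most $C\sqrt r$. By Gaussian concentration, with the stated probability, (8) is within $C\sqrt r\,(w(T)+tR)$ of its mean for all $x\in T$. Dividing by $r\sqrt k$ gives (7). ∎

Each band contains at most $3N/k$ frequencies, so

$$N^{-1}\sum_\omega|\hat x(\omega)|\le\sqrt{3/k}\,\|x\|_\Sigma.$$

For the matrix (2), we may take $N$ so large that this Riemann sum is at least half of $\int_0^1|\hat x|$ for every $x\in\mathbb R^n$. Also $\sup_T\|x\|_2\le\sqrt{2\pi}\,w(T)$, because $0\in T$. Hence Theorem 1 proves (3).

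*Remark 1.* The idea of coloring a dependency graph comes from [1]. There the vertices are rows, and the number of colors grows with the sparsity. Here the vertices are frequency bands, and one coloring with boundedly many colors serves all signals.

**Theorem 2.** *Let $3k\le N$, let $K\subset\mathbb R^N$ be a cone containing $0$, and let $h$ be a filter of length $2k$. Put $W=w_k(h*K)$. If $rk\ge CW^2$, then with probability at least $1-\exp(-c\,rk/W^2)$,*

$$\|h*x\|_2\le C\sqrt k\,\max|\hat h|\;\|A_{r,3k}x\|_2\qquad\text{for all }x\in K.$$

*In particular, if $\hat h$ does not vanish, then $A_{r,3k}$ is $\kappa$-stable on $K$ with $\kappa=C\sqrt k\,\max|\hat h|/\min|\hat h|$.*

*Proof.* Apply Theorem 1 to $T=\{u\in h*K:\|u\|_\Sigma\le\sqrt k\}$, with $R=\sqrt{2\pi}\,W$ and $t=c\sqrt{rk}/W$. The last term of (7) is then at most $1/2$. Taking $\|u\|_\Sigma=\sqrt k$ and using homogeneity, we obtain

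$$\|u\|_2\le\|u\|_\Sigma\le C\sqrt k\,\|A_{r,k}u\|_2\qquad\text{for all }u\in h*K.$$

Finally, $\langle g_i,\mathsf Z^l(h*x)\rangle=\sum_jh_j\langle g_i,\mathsf Z^{l+j}x\rangle$, and $l+j<3k$. Hence $\|A_{r,k}(h*x)\|_2\le\sqrt3\max|\hat h|\,\|A_{r,3k}x\|_2$. ∎

### 2.3. Necessity

For this subsection, assume that $3k\le N$ and that $K\ne\{0\}$ is a closed convex cone. Assume also that $A_{r,k}$ is $\kappa$-stable on $K$ with probability at least $1/2$, where $\kappa\ge1$. We will read a filter off a dual certificate. That filter is random, and the main task is to replace it by a deterministic one.

Set

$$\ell=\ln(rN\kappa),\qquad\eta=\frac1{10\kappa\sqrt N},\qquad\delta=\frac{\eta}{20\sqrt{(r+1)N}}.$$

Let $\chi_\omega=(e^{-2\pi il\omega})_{0\le l<k}$. For a real $r\times k$ matrix $\Lambda$ with Frobenius norm at most $1$, define

$$f_\Lambda(\omega)=(\eta,\Lambda\chi_\omega)\in\mathbb C^{r+1}.$$

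Its Euclidean length satisfies $\eta\le|f_\Lambda(\omega)|\le\sqrt{k+1}$. We first show that these functions have few shapes on any one band.

**Lemma 2.** *For each $b$, the restrictions of the functions $f_\Lambda$ to $I_b$ contain a $\delta$-net, in the supremum norm, of size at most $e^{Cr\ell^2}$. The restrictions of the functions $|f_\Lambda|$ contain one of size at most $e^{C\ell^2}$.*

*Proof.* By symmetry, consider only $\omega\ge0$. For $\omega\in I_b$ and $|l|<k$, we have $|2\pi l(\omega-\omega_b)|\le\pi/2$. The first $D$ terms of the Taylor series of $e^{-2\pi il\omega}$ at $\omega_b$ therefore leave an error of at most $(\pi/2)^D/D!$. Fix $D\le C\ell$ that makes this at most $\delta^2/(100kD)$.

Each $f_\Lambda$ then lies within $\delta/4$ of a fixed space of real dimension at most $2(r+1)D$. The function $|f_\Lambda|^2$ is a trigonometric polynomial with fewer than $2k$ coefficients, each of modulus at most $2$. It therefore lies within $\delta^2/4$ of a fixed space of real dimension at most $2D$. Both families are bounded by $k+1$. The volumetric covering bound and the inequality $|s-s'|^2\le|s^2-s'^2|$, valid for $s,s'\ge0$, finish the proof. ∎

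By *rounding* $f_\Lambda$ or $|f_\Lambda|$, we mean replacing it on each band by a nearest element of the corresponding net.

The next step uses Gordon's comparison theorem [14], in the following form. Let $X_{ij}$ and $Y_{ij}$ be finite centered Gaussian arrays such that $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, with equality whenever $i=i'$. Then, for all thresholds $t_{ij}$,

$$\Pr(\exists i\ \forall j:\ Y_{ij}<t_{ij})\ge\Pr(\exists i\ \forall j:\ X_{ij}<t_{ij}). \tag{9}$$

For IID matrices, Stojnic [15] combined this theorem with convex duality to obtain necessary conditions.

**Lemma 3.** *Let $\zeta$ be a standard Gaussian vector in $\mathbb R^N$. There are an event $\Omega$ determined by $\zeta$, with $\Pr(\Omega)\ge0.4$, and a finitely valued choice $\Lambda=\Lambda(\zeta)$, such that on $\Omega$ the rounding $s$ of $|f_\Lambda|$ satisfies*

$$\langle\zeta,sx\rangle\le C\sqrt r\,\ell\,\|sx\|_\Sigma\qquad\text{for all }x\in K. \tag{10}$$

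*Proof.* Add an independent standard Gaussian vector $g_0$, and write $g=(g_0,g_1,\dots,g_r)$. Suppose that stability holds and that $\|g_0\|_2\le10\sqrt N$. By (5), every $x\in K$ satisfies

$$\min_\Lambda\,\langle g,f_\Lambda x\rangle=\eta\langle g_0,x\rangle-\sqrt{rk}\,\|A_{r,k}x\|_2\le0.$$

Apply the minimax theorem on the unit ball of $K$. It gives a single $\Lambda$ with $\langle g,f_\Lambda x\rangle\le0$ for all $x\in K$.

Let $f$ range over the finitely many roundings of the functions $f_\Lambda$. Write $f_b$ for the restriction of $f$ to $I_b$, and put $x_b=P_bx$. With independent standard Gaussians $\gamma_b$ and $\gamma_{b,f_b}$, define

$$X_{f,x}=\langle g,fx\rangle+\sqrt2\sum_b\gamma_b\|fx_b\|_2,$$

$$Y_{f,x}=\langle\zeta,|f|x\rangle+\sqrt2\sum_b\gamma_{b,f_b}\|fx_b\|_2 .$$

A band with $f_b=f'_b$ contributes equally to the two covariances. Hence $\mathbb EX_{f,x}X_{f',x'}-\mathbb EY_{f,x}Y_{f',x'}$ equals

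$$\sum_{b:\,f_b\ne f'_b}\Big(\langle fx_b,f'x'_b\rangle-\langle|f|x_b,|f'|x'_b\rangle+2\|fx_b\|_2\|f'x'_b\|_2\Big).$$

This is nonnegative, and it vanishes when $f=f'$. Thus (9) applies.

By Lemma 2, there is $L\le C\sqrt r\,\ell$ such that all the variables $\gamma$ have modulus at most $L/\sqrt2$ with probability at least $0.99$. Also $\delta\|g\|_2\le\eta/2$ with probability at least $0.99$. Round the certificate found above, and use $\sum_b\|fx_b\|_2\ge\eta\|x\|_2$. With probability at least $0.47$, we obtain an $f$ such that

$$X_{f,x}<(L+1)\sum_b\|fx_b\|_2\qquad\text{for all nonzero }x\in K.$$

Apply (9) along an increasing sequence of finite sets whose union is dense in the unit sphere of $K$. There are only finitely many $f$, so with probability at least $0.47$ some $f$ satisfies the corresponding weak inequality for $Y$ on all of $K$. Therefore, with probability at least $0.45$, we have $2\delta\|\zeta\|_2\le\eta$ and, for some $f$,

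$$\langle\zeta,|f|x\rangle\le(2L+1)\,\big\||f|x\big\|_\Sigma\qquad\text{for all }x\in K.$$

Let $\Omega$ be this event. Take the first such $f$ in a fixed order, and a fixed $\Lambda$ whose $f_\Lambda$ rounds to it. The functions $s$ and $|f|$ differ by at most $2\delta$, and both are at least $\eta$. This gives (10), with the constant $4L+3$. ∎

Put $s=0$ outside $\Omega$, so that (10) always holds, and let $\bar s=\mathbb Es$. Then $0.4\eta\le\bar s\le\sqrt{k+1}$.

**Lemma 4.** *For every $b$, $\mathbb E\max_{I_b}(s/\bar s)\le C\ell$. Moreover, there is a filter $h$ of length $2k$ such that*

$$c\,\ell^{-1/2}\,\bar s\le|\hat h|\le C\,\ell^{1/2}\,\bar s. \tag{11}$$

*Proof.* Define a norm on $\mathbb C^k$ by

$$\|u\|_*=\eta\|u\|_2/\sqrt k+\mathbb E\big[\mathbf 1_\Omega\|\Lambda u\|_2\big].$$

Then $\|u\|_*\le2\|u\|_2$. The function $\|\chi_\omega\|_*$ is even in $\omega$, is at least $\eta$, and is within absolute constant factors of $\bar s(\omega)$.

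Fix $b$. By the proof of Lemma 2, there is a subspace $V_b$ of dimension at most $D$ such that each $\chi_\omega$, for $0\le\omega\in I_b$, is within Euclidean distance $\eta/8D$ of some $\chi'_\omega\in V_b$. Choose an Auerbach basis of $V_b$. This is a basis $u_{b,j}$ of $\|\cdot\|_*$-unit vectors whose coordinate functionals $u^*_{b,j}$ have norm one. Extend these functionals to $\mathbb C^k$ by the Hahn–Banach theorem. Expanding $\chi'_\omega$ in this basis gives

$$\|\Lambda\chi_\omega\|_2\le\eta+2\|\chi_\omega\|_*\sum_j\|\Lambda u_{b,j}\|_2,\qquad\sum_j|u^*_{b,j}(\chi_\omega)|\ge\tfrac12\|\chi_\omega\|_* . \tag{12}$$

Since $\mathbb E[\mathbf 1_\Omega\|\Lambda u_{b,j}\|_2]\le1$, the first inequality proves the first claim.

For the second claim, consider

$$H(\omega)=\sum_bF_k(\omega-\omega_b)\sum_j|u^*_{b,j}(\chi_\omega)|^2.$$

This is a nonnegative trigonometric polynomial of degree at most $2k-2$. The functionals have norm one on all of $\mathbb C^k$, so $H(\omega)\le2D\|\chi_\omega\|_*^2$ everywhere. By (12), $H(\omega)\ge\|\chi_\omega\|_*^2/5D$ at every nonnegative frequency. The Fejér–Riesz theorem gives a real filter of length $2k$ with $|\hat h(\omega)|^2=H(\omega)+H(-\omega)$. This filter satisfies (11). ∎

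It remains to pass from $s$ to $\bar s$ in (10). Direct averaging is not possible, because $s$ depends on $\zeta$. Instead, we test (10) on a vector chosen from a weakly correlated copy of $\zeta$.

**Theorem 3.** *Let $3k\le N$, let $K\subset\mathbb R^N$ be a closed convex cone, and let $\kappa\ge1$. Suppose that $A_{r,k}$ is $\kappa$-stable on $K$ with probability at least $1/2$. Then there is a filter $h$ of length $2k$ such that, with $\ell=\ln(rN\kappa)$,*

$$w_k(h*K)^2\le C\,rk\,\ell^{12},\qquad\frac{\max|\hat h|}{\min|\hat h|}\le C\kappa N\ell .$$

*Proof.* We may assume $K\ne\{0\}$. Let $h$ be given by Lemma 4. The second assertion follows from (11) and the bounds on $\bar s$.

Put $T=\{v\in\bar sK:\|v\|_\Sigma\le1\}$. By (11), the set $\{u\in h*K:\|u\|_\Sigma\le1\}$ lies in the image of $C\sqrt\ell\,T$ under the multiplier $\hat h/\bar s$, whose norm is at most $C\sqrt\ell$. Hence $w_k(h*K)\le C\ell\sqrt k\,w(T)$. It suffices to show that

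$$w(T)\le C\sqrt r\,\ell^5. \tag{13}$$

Write $\zeta=\varepsilon\xi+\sqrt{1-\varepsilon^2}\,\xi'$, where $\xi$ and $\xi'$ are independent standard Gaussian vectors, and put $\rho=s/\bar s$. Let $\mathcal M_b$ be the set of possible nonzero restrictions of $\rho$ to $I_b$, each extended by zero. It has at most $e^{C\ell^2}$ elements, and each is bounded by $e^{C\ell}$.

For $\varphi\in\mathcal M_b$, let $p_\varphi$ be the probability that $\varphi$ occurs, and let $p_\varphi(\xi)$ be the conditional probability given $\xi$. Then

$$\sum_{\varphi\in\mathcal M_b}p_\varphi\,\varphi=1\ \text{ on }I_b,\qquad\sum_{\varphi\in\mathcal M_b}p_\varphi\|\varphi\|_\infty\le C\ell. \tag{14}$$

*Step 1: conditioning on $\xi$ barely changes the law on any band.* Define

$$\Delta(\xi)=\max_b\sum_{\varphi\in\mathcal M_b}\|\varphi\|_\infty\,|p_\varphi(\xi)-p_\varphi|.$$

Let $G_d$ denote the degree-$d$ Hermite component of a function $G$. Gaussian hypercontractivity [16] gives $\|G_d\|_\nu\le(\nu-1)^{d/2}\|G_d\|_2$ for $\nu\ge2$. By duality, $\|G_d\|_2\le(\nu-1)^{d/2}\|G\|_{\nu/(\nu-1)}$. Conditioning on $\xi$ multiplies $G_d$ by $\varepsilon^d$. Applying these facts to an indicator, with $\varepsilon\nu\le1/2$, gives

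$$\|p_\varphi(\cdot)-p_\varphi\|_\nu\le2\varepsilon\nu\,p_\varphi^{1-1/\nu}\le2\varepsilon\nu\,\big(e\,p_\varphi+e^{1-\nu}\big).$$

Take $\nu=C\ell^2$ with $C$ large. Summing over $\varphi$ and using (14) yields

$$\|\Delta\|_2\le\|\Delta\|_\nu\le Ck^{1/\nu}\varepsilon\nu\ell\le C\varepsilon\ell^3.$$

We fix $\varepsilon=c\,\ell^{-3}$ so that $\|\Delta\|_2\le1/2$.

*Step 2: band-dependent multipliers add little width.* Put $\bar\varphi=\varphi/\|\varphi\|_\infty$ and

$$V(\xi)=\sup_{v\in T}\sum_b\max_{\varphi\in\mathcal M_b}|\langle\xi,\bar\varphi v\rangle|.$$

This is the supremum of $\langle\xi,\sigma v\rangle$ over $v\in T$ and multipliers $\sigma$ whose restriction $\sigma_b$ to each band is some $\pm\bar\varphi$. For two such pairs,

$$\|\sigma v-\sigma'v'\|_2^2\le\|v-v'\|_2^2+2\sum_{b:\,\sigma_b\ne\sigma'_b}\big(\|P_bv\|_2^2+\|P_bv'\|_2^2\big).$$

The Sudakov–Fernique inequality therefore compares this process with $\langle\xi,v\rangle+\sqrt2\sum_b\gamma_{b,\sigma_b}\|P_bv\|_2$, where the $\gamma$ are new independent standard Gaussians. Since $\|v\|_\Sigma\le1$, it gives $\mathbb EV\le w(T)+C\ell$. The function $V$ is $1$-Lipschitz, so also $\|V\|_2\le w(T)+C\ell$.

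*Step 3: testing (10).* Let $v=v(\xi)$ maximize $\langle\xi,v\rangle$ over the compact set $T$. By (10),

$$\varepsilon\,\mathbb E\langle\xi,\rho v\rangle\le C\sqrt r\,\ell\;\mathbb E\|\rho v\|_\Sigma+\mathbb E|\langle\xi',\rho v\rangle|. \tag{15}$$

Condition on $\xi$, and use (14) and Steps 1 and 2. This gives

$$\mathbb E\langle\xi,\rho v\rangle\ge w(T)-\mathbb E[\Delta V]\ge\tfrac12w(T)-C\ell.$$

To bound the right side of (15), put $B=\sum_b(\max_{I_b}\rho)\,\|P_bv\|_2$. Then $\|\rho v\|_\Sigma\le B\le e^{C\ell}$ and $\mathbb E[B\mid\xi]\le C\ell+\Delta(\xi)$. Hence $\mathbb EB\le C\ell$.

Also $|\langle\xi',\rho v\rangle|\le BU$, where $U$ is the maximum of $|\langle\xi',\bar\varphi v\rangle|/\|P_bv\|_2$ over $\varphi\in\mathcal M_b$ and the bands with $P_bv\ne0$. Given $\xi$, this is the largest modulus among at most $e^{C\ell^2}$ centered Gaussians of variance at most one. For a sufficiently large constant $C'$,

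$$\mathbb E[BU]\le C'\ell\,\mathbb EB+e^{C\ell}\,\mathbb E(U-C'\ell)_+\le C\ell^2.$$

Substituting these estimates into (15) gives $w(T)\le C\sqrt r\,\ell^2/\varepsilon$, which is (13). ∎

For a given record length, Theorems 2 and 3 determine the number of experiments that a convex program needs, up to a polylogarithmic factor. Passing from one theorem to the other costs a factor of three in the record length and a polynomial factor in the stability constant. For $r=1$, they give a sufficient and a necessary condition on the same ratio $w_k(h*K)^2/k$. Since $w_k$ itself depends on $k$, they do not assert a sharp threshold in $k$.

## 3. EXTENSIONS

### 3.1. Circulant and Left-shifted Matrices

With $N=n$, the matrix $A_{1,k}$ is a partial circulant matrix with consecutive rows, so Theorems 1–3 apply directly. They also cover the left-shifted matrices of [1], which have the same laws up to the order of the rows. A probe obtained by passing white Gaussian noise through a cyclic filter $u$ is handled by replacing $T$ and $K$ with $u*T$ and $u*K$. The conclusions then concern $u*x$.

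### 3.2. System Identification in an Arbitrary Basis

Let the impulse response be $x=\Psi\theta$, where $\Psi$ is an orthonormal basis of $\mathbb R^n$, and suppose that $\|y-Ax\|_2\le\epsilon$. Basis pursuit returns a minimizer $x^\#$ of $\|\Psi^Tz\|_1$ subject to $\|Az-y\|_2\le\epsilon$.

**Corollary 1.** *Fix any $\Psi$, and let $A$ be the Gaussian Toeplitz matrix (2), with $n\ge2$. With probability at least $1-1/n$, simultaneously for all $x$,*

$$\int_0^1|\hat x^\#(\omega)-\hat x(\omega)|\,d\omega\le C\epsilon+C\|\theta\|_1\sqrt{\frac{\ln n}{k}}.$$

*Proof.* Let $T$ be the image of the unit $\ell_1$ ball under $\Psi$. Then $w(T)\le\sqrt{2\ln2n}$ and $R=1$. The error lies in $2\|\theta\|_1T$, and its image under $A$ has norm at most $2\epsilon$. Apply Theorem 1 with $t=\sqrt{2\ln n}$, and pass to the integral as in the proof of (3). ∎

For $m$-sparse $\theta$, the second term is at most $C\|x\|_2\sqrt{m\ln n/k}$, in every basis. The left side also bounds the error in each individual tap. The next result shows that no choice of probe permits a larger exponent.

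**Proposition 1.** *Let $\Psi$ be the Hartley (real Fourier) basis, and let $A$ be any real $k\times n$ Toeplitz matrix with $n\ge4k$. There is a nonzero $x=\Psi\theta$ with $Ax=0$ and*

$$\|\hat x\|_{L^p}\ge\tfrac1{23}\,n^{1/2-1/p}\,\|\theta\|_1\qquad(1\le p\le2).$$

*Proof.* Put $q=\lceil n/8\rceil$ and $d=2q-1$. We require that a vector $u\in\mathbb R^{n-d+1}$ and its next $d-1$ shifts all lie in $\ker A$. By the Toeplitz structure, this imposes only $k+d-1<n-d+1$ equations, so there is a nonzero solution. Normalize it so that $\max|\hat u|=|\hat u(\omega_0)|=1$.

Let $\lambda$ be a filter of length $d$ with $|\hat\lambda(\omega)|=F_q(\omega-\omega_0)+F_q(\omega+\omega_0)$, and put $x=\lambda*u$. Then $Ax=0$ and

$$\sum_{j=0}^{n-1}|\hat x(j/n)|\le2n/q\le16.$$

Hence $\|\theta\|_1\le16\sqrt{2/n}\le23/\sqrt n$. On the other hand, the Hölder and Hausdorff–Young inequalities give $1\le|\hat x(\omega_0)|\le\|x\|_1\le n^{1/p}\|\hat x\|_{L^p}$. ∎

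Taking $n=4k$ shows that (3) is false in $L^p$ for every $p>1$. The case $p=2$ also confirms the suspicion in [1]. An RIP of order $3m$ with constant $1/3$ forces $\|\theta\|_2\le C\|\theta\|_1/\sqrt m$ on the kernel. Thus, when $n\ge4k$, no Toeplitz matrix has this property in the Hartley basis beyond a constant value of $m$.

### 3.3. Exact Recovery in an Arbitrary Basis

Take $k\le n$ and $N=n+3k$. Let $\psi_j$ be the columns of $\Psi$, and define the band coherence

$$\mu=k\max_{b,j}\|P_b\psi_j\|_2^2.$$

Always $1\le\mu\le k$, and the standard basis has $\mu\le3$.

**Corollary 2.** *Fix $x=\Psi\theta$, where $\theta$ has support $S$ of size $m\ge1$, and put $v=\Psi\,\mathrm{sgn}(\theta)$. Let $\Gamma$ be either of*

$$\text{(i)}\ \ k\max_b\Big(\|P_bv\|_2^2+\sum_{j\in S}\|P_b\psi_j\|_2^2\Big),\qquad\text{(ii)}\ \ \mu m.$$

*If $rk\ge C\Gamma\ln N$, then basis pursuit recovers $x$ from $A_{r,3k}x$ with probability at least $0.99$.*

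*Proof.* The descent cone is contained in

$$K=\Big\{e\in\mathbb R^n:\sum_{j\notin S}|\langle\psi_j,e\rangle|\le-\langle v,e\rangle\Big\}. \tag{16}$$

For a filter $h$, define $z$ by $\langle z,e\rangle=\langle g,h*e\rangle$. Let $Q$ project onto the span of $\{\psi_j:j\in S\}$, and put $\tau=\max_j|\langle z,\psi_j\rangle|$. Every $e\in K$ satisfies $\langle z,e\rangle\le\langle Qz-\tau v,e\rangle$.

Suppose that $h$ and numbers $\alpha_b>0$ satisfy

$$|\hat h|^2\ge0.8\,\alpha_b\text{ on }I_b,\qquad\max_j\|h*\psi_j\|_2\le C,\qquad\mathbb E\|P_bQz\|_2^2+\|P_bv\|_2^2\le\frac{C\Gamma\alpha_b}{k}. \tag{17}$$

Gaussian maximal inequalities then give

$$w_k(h*K)\le C\sqrt k\;\mathbb E\max_b\frac{\|P_b(Qz-\tau v)\|_2}{\sqrt{\alpha_b}}\le C\sqrt{\Gamma\ln N},$$

and Theorem 2 applies. In case (i), (17) holds with $h$ the unit impulse and $\alpha_b=1$.

In case (ii), (6) gives $\langle\psi_j,\phi_b\psi_j\rangle\le C_1\mu/k$ for an absolute constant $C_1$. The matrix $M_{bb'}=\operatorname{tr}(P_bQ\phi_{b'}Q)$ therefore has nonnegative entries and column sums at most $C_1\Gamma/k$. Define

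$$\alpha^0_b=\frac{k\|P_bv\|_2^2+m}{\Gamma},\qquad\alpha=\sum_{t\ge0}\Big(\frac{kM}{2C_1\Gamma}\Big)^t\alpha^0 .$$

Since $\|v\|_2^2\le m$, we have $\sum_b\alpha_b\le4k/\mu$. Also $\alpha\ge\alpha^0$ and $M\alpha\le2C_1\Gamma\alpha/k$ entrywise.

By the Fejér–Riesz theorem, choose $h$ with $|\hat h|^2=\sum_b\alpha_b\phi_b$. Then $\mathbb E\|P_bQz\|_2^2=(M\alpha)_b$ and $\|h*\psi_j\|_2^2\le4C_1$, so (17) holds. ∎

Case (i) places no condition on the basis vectors outside the support. In the standard basis, case (ii) gives the order $m\ln n$, which James and Rauhut [17] obtained for fixed signals and other random probes.

### 3.4. Beyond Sparse Signals

Let $x$ be a fixed piecewise constant signal with $m$ pieces, and minimize the total variation $\sum_j|z_{j+1}-z_j|$. If $e$ is a descent direction, then $(1,-1)*e$ lies in a cone of the form (16) for the standard basis of $\mathbb R^{n+1}$. Here $S$ consists of the jumps and the two end positions, and $v$ carries the signs of the jumps. The proof of case (ii) applies because $\|v\|_2^2\le|S|$.

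Since $A_{1,3k+1}e=0$ implies $A_{1,3k}\big((1,-1)*e\big)=0$, the unmodified matrix (2) recovers $x$ from $Cm\ln n$ observations with probability at least $0.99$. The differencing argument is the one used for Fourier samples in [18]. With an IID Gaussian matrix, the same program needs on the order of $\sqrt{mn}$ observations for some signals of this kind [19]. Filtering can therefore make a Toeplitz matrix far better than an IID one.

For a general closed convex cone, let $\Pi_K$ be the Euclidean projection onto $K$, and put $d_b=\mathbb E\|P_b\Pi_Kg\|_2^2$. The sum $d=\sum_bd_b$ is the IID recovery threshold [5]. On $K$ we have $\langle g,x\rangle\le\langle\Pi_Kg,x\rangle$, and $\Pi_K$ is $1$-Lipschitz. Hence

$$w_k(K)\le\sqrt k\,\Big(\max_b\sqrt{d_b}+\sqrt{2\ln k}\Big).$$

Suppose that $d$ is spread evenly over the bands, in the sense that $d_b\le Cd/k$. Once $r\ge C\ln k$, Theorem 2 shows that $rk\ge Cd$ suffices. This is the IID number of observations, up to a constant.

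## 4. CONCLUSIONS

Gaussian Toeplitz matrices satisfy the IID width bound for every bounded signal class when error is measured in the $L^1$ norm of the frequency response, and no larger exponent is possible. For convex recovery, the width $w_k(h*K)$ gives a sufficient condition and, under polynomial stability, a nearly matching necessary one.

Both proofs use the independence of disjoint frequency bands of a Gaussian probe, so they do not cover binary probes. We have not optimized the power of the logarithm in Theorem 3, and we do not know the best possible one.
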